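\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\widehat{\mathbb{P}}_n}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{\textbf{Shifting and Rounding: Elementary Proofs for Scenario-based Regularization in Stochastic Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fonseca and Junca proved that a regularized Sample Average Approximation (SAA) is a decision-dependent Wasserstein Distributionally Robust Optimization (WDRO) problem, and that its values and solutions are asymptotically consistent. Their proofs rely on strong duality and measure concentration. We prove both theorems without either tool. The equivalence follows by shifting the observed losses. Consistency follows by rounding the random vector to finitely many points and applying the scalar strong law of large numbers. The rounding argument also needs weaker hypotheses: a finite mean replaces the light-tail condition, the regularization parameter may vanish at any rate, and no uniform growth bound is required. As a result, it covers (1) the newsvendor model with lognormal demand and (2) the mean-risk portfolio model, which the original consistency theorem does not fully cover.

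\medskip
\noindent\textbf{Keywords:} Distributionally Robust Optimization, Wasserstein metric, Sample Average Approximation.
\end{abstract}

\section{Introduction}

Many decisions under uncertainty are modeled by the stochastic program
\begin{equation}\label{eq:SP}
J^*:=\inf_{x\in\X}J(x),\qquad J(x):=\E_{\xi\sim\PP}[F(x,\xi)],
\end{equation}
in which the law $\PP$ is seen only through independent observations $\widehat\xi_1,\widehat\xi_2,\ldots$. SAA minimizes the average observed loss. WDRO minimizes the largest expected loss over a Wasserstein ball around the data \citep{MEK,BM,GK}.

\citet{FJ}, cited below as [FJ], add to the SAA objective a penalty on the gradients of the loss at selected scenarios. Their theory has two principal results:
\begin{itemize}
\item \emph{Equivalence} [FJ, Theorem 3.1], the central theorem: the penalized objective is the worst-case mean over a ball of loss distributions whose center and radius depend on $x$.
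\item \emph{Asymptotic consistency} [FJ, Theorem 3.4]: optimal values converge to $J^*$, and accumulation points of optimizers solve \eqref{eq:SP}.
\end{itemize}
The first is proved by dualizing the worst-case problem and solving the dual separately for $p=1$ and $p>1$, as in \citet{FJ23}. The second follows \citet{MEK}: it passes through a finite sample guarantee, which rests on the concentration inequality of \citet{FG}. A small example suggests that this route is longer than necessary.

\begin{example}[Motivating example: consistency without concentration]
Take $F(x,\xi)=\xi$ on $[0,\infty)$, a penalty equal to one, and a lognormal $\PP$. The penalized objective is the sample mean plus $\varepsilon$, so it converges to $J^*$ whenever $\varepsilon\to0$. However, the empirical measure satisfies $W_1(\Pn,\PP)\ge\widehat\xi_1/n-\E[\xi]$. Thus $W_1(\Pn,\PP)\ge1$ with probability at least $\PP(\xi\ge n(1+\E[\xi]))$, which decays more slowly than any exponential in $n$. The concentration inequality fails here, although the conclusion holds.
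\end{example}

Our proofs use two operations, and both have precedents. The first is a \emph{shift}. The closest earlier argument is in \citet[risk measure example following Assumption 1]{WLM}, who bound the worst case of a monetary risk measure from above by its $L^1$-Lipschitz constant and from below by adding a constant to the loss. Our proof of the equivalence is that argument for the mean, together with the observation that the range hypothesis of [FJ] keeps the shifted losses admissible. It shortens the published proof of the theorem, but we claim no improvement on the argument of Wu, Li and Mao itself. \citet{CLT} also avoid duality, for more general losses and costs.

The second operation is \emph{rounding} to a finite set, a classical device for laws of large numbers and empirical measures \citep{Mourier,Dudley,BLG}. It gives the larger saving. One could already avoid concentration by quoting the weak convergence of empirical measures \citep{Var} and the characterization of Wasserstein convergence \citep[Theorem 6.9]{Villani}, and then applying Fatou's lemma. That leaves the work inside the quoted theorems. Here one rounding inequality gives both the uniform convergence and the semicontinuity that are needed, with no theory of convergence of measures.

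\subsection*{Contributions}

\begin{enumerate}
\item \textbf{Equivalence from the definition.} One argument treats all orders $p\in[1,\infty]$, all samples and all nonnegative penalties, and exhibits a worst-case distribution.
\item \textbf{Consistency from the scalar strong law.} The proof is self-contained and does not use the finite sample guarantee.
\item \textbf{Weaker hypotheses.} Consistency holds without light tails, prescribed radii, a lower bound on the penalty, or a uniform growth bound.
\end{enumerate}
The tools used by the two treatments compare as follows.

\begin{center}\small
\begin{tabular}{@{}p{2.7cm}p{7cm}p{4.3cm}@{}}
\toprule
Result & Proof in [FJ] & Proof here\\
\midrule
Equivalence & Strong duality; explicit solution of the dual, by cases & Jensen's inequality; one shift\\[2pt]
Convergence of values & Push-forward bound; concentration; Borel--Cantelli; nearly worst-case measures; Kantorovich--Rubinstein duality & Rounding; scalar strong law\\[2pt]
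Convergence of solutions & The above, with Fatou's lemma and a growth bound & The same rounding inequality\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:back} fixes the background. Section~\ref{sec:main} contains the proofs, including for completeness that of the finite sample guarantee. Section~\ref{sec:app} checks the hypotheses in the two models of [FJ]. The Appendix explains two conditions that we make explicit.

\medskip
\noindent\textbf{Notation.} The set $\X\subseteq\R^k$ is nonempty, $\PP$ is supported on a Borel set $\Xi\subseteq\R^d$, and $F$ is real-valued. We fix a norm $\|\cdot\|$ on $\R^d$, with dual $\|\cdot\|_*$. We write $\Pn=\frac1n\sum_{i=1}^n\delta_{\widehat\xi_i}$ and $J_n(x)=\frac1n\sum_{i=1}^nF(x,\widehat\xi_i)$. The push-forward of $\Q$ by $f$ is $f_\#\Q$. The value $J^*=-\infty$ is allowed.

\section{Background on Wasserstein Distances}\label{sec:back}

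\begin{definition}[Wasserstein distance]
For $p\in[1,\infty]$, let $W_p(\mu,\nu)$ be the infimum of the $L^p$-norm of $\|V-U\|$ over all couplings $(U,V)$ with $U\sim\mu$ and $V\sim\nu$. On $\R$ the norm is the absolute value. We set $\mathcal B_r(\mu):=\{\Q:W_p(\mu,\Q)\le r\}$.
\end{definition}

The equivalence and consistency theorems need only this definition. The next result is used only in Section~\ref{sec:finite}.

\begin{theorem}[\citealp{FG}; see {\citealp[Theorem 3.4]{MEK}}]\label{thm:FG}
Let $d\ne2$, and suppose that $A:=\E_\PP[\exp(\|\xi\|^a)]<\infty$ for some $a>1$. There are constants $c_1>1$ and $c_2>0$, depending for the given norm only on $a,A,d$, such that for all $n\ge1$,
\[
\PP^n\big(W_1(\Pn,\PP)\ge t\big)<
\begin{cases}
c_1\exp(-c_2nt^{\max\{d,2\}}), & 0<t\le1,\\
c_1\exp(-c_2nt^{a}), & t>1.
\end{cases}
\]
\end{theorem}

We have enlarged $c_1$ so that $c_1>1$ and the inequality is strict. For $\beta\in(0,1)$, let $\varepsilon_n(\beta)$ be the value of $t$ at which the right-hand side equals $\beta$. This is the radius used in [FJ].

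\section{A Direct Analysis of Scenario-based Regularization}\label{sec:main}

\subsection{Formulation of the Regularized SAA}

Given $\varepsilon\ge0$ and a penalty $R:\X\to[0,\infty)$, which may depend on the sample, consider
\begin{equation}\label{eq:reg}
\inf_{x\in\X}\ J_n(x)+\varepsilon R(x).
\end{equation}
The scenario-based penalty of [FJ] is
\begin{equation}\label{eq:R}
\widehat R_m(x)=\Big(\sum_{j=1}^m r_j\|\nabla_\xi F(x,\zeta_j)\|_*^2\Big)^{1/2},
\end{equation}
with scenarios $\zeta_j$, probability weights $r_j$, and subgradients at points of nondifferentiability. The associated decision-dependent WDRO problem is
\begin{equation}\label{eq:DD}
\inf_{x\in\X}\ \sup_{\Q\in\mathcal B_{\varepsilon R(x)}(F(x,\cdot)_\#\Pn)}\E_{\varsigma\sim\Q}[\varsigma].
\end{equation}
The ball may be taken among distributions on $\R$ or among those on $F(x,\Xi)$. The proof below covers both readings.

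\subsection{Equivalence to a Decision-Dependent Wasserstein Problem}

\begin{theorem}[Equivalence]\label{thm:eq}
Let $p\in[1,\infty]$, and suppose that for each $x\in\X$ the set $F(x,\Xi)$ is an interval that is unbounded above. Then, for every sample and every $x\in\X$,
\[
\max_{\Q\in\mathcal B_{\varepsilon R(x)}(F(x,\cdot)_\#\Pn)}\E_{\varsigma\sim\Q}[\varsigma]=J_n(x)+\varepsilon R(x).
\]
In particular, \eqref{eq:reg} and \eqref{eq:DD} have the same value and the same minimizers.
\end{theorem}

\begin{proof}
Fix the sample and $x$. Put $r=\varepsilon R(x)$ and $\mu=F(x,\cdot)_\#\Pn$, which has finite support and mean $J_n(x)$. Let $\Q\in\mathcal B_r(\mu)$. For any coupling $(U,V)$ of $\mu$ and $\Q$ with finite cost, $V$ is integrable, and Jensen's inequality gives
\[
\E_{\varsigma\sim\Q}[\varsigma]-J_n(x)=\E[V-U]\le\|V-U\|_{L^p}.
\]
The infimum of the right-hand side over couplings is at most $r$.

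Conversely, take $U\sim\mu$ and $V=U+r$. This coupling has cost $r$, and $V$ has mean $J_n(x)+r$. The values of $V$ lie in $F(x,\Xi)$, because an interval that is unbounded above is stable under shifts to the right. So the law of $V$ belongs to the ball and attains the bound.
\end{proof}

This is [FJ, Theorem 3.1] in full. The identity holds for every sample, so random penalties need no separate treatment.

\subsection{Theoretical Guarantees}

The following assumption is implied by [FJ, Assumptions 3.1--3.3].

\begin{assumption}\label{ass}
We have $\E_\PP\|\xi\|<\infty$. Each $F(x,\cdot)$ is $\gamma_x$-Lipschitz on $\Xi$, and $\Gamma:=\sup_{x\in\X}\gamma_x<\infty$.
\end{assumption}

In particular, $J(x)$ is finite for every $x\in\X$.

\subsubsection{Preliminary Results}

\begin{lemma}[Rounding]\label{lem}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] $\Delta_n:=\sup_{x\in\X}|J_n(x)-J(x)|$ is finite and tends to $0$ almost surely.
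\item[(b)] If $F(\cdot,\xi)$ is lower semicontinuous on $\X$ for every $\xi\in\Xi$, then so is $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta>0$ and a sequence $z_1,z_2,\ldots$ in $\Xi$ that is dense in $\Xi$. As $N\to\infty$, the functions $\min_{j\le N}\|\xi-z_j\|$ decrease to zero, and the first of them is integrable. Hence we can fix $N$ so that $h(\xi):=\min_{j\le N}\|\xi-z_j\|$ satisfies $\E_\PP[h]\le\delta$.

Partition $\Xi$ into Borel cells $C_1,\ldots,C_N$ according to the nearest $z_j$, with ties going to the smallest index. Replacing $\xi\in C_j$ by $z_j$ changes $F(x,\xi)$ by at most $\Gamma h(\xi)$. Therefore, for $\Q\in\{\PP,\Pn\}$ and all $x\in\X$,
\begin{equation}\label{eq:round}
\Big|\E_\Q[F(x,\xi)]-\sum_{j=1}^N\Q(C_j)F(x,z_j)\Big|\le\Gamma\,\E_\Q[h].
\end{equation}

(a) The numbers $\Pn(C_j)-\PP(C_j)$ sum to zero. In the difference of the two finite sums we may thus replace $F(x,z_j)$ by $F(x,z_j)-F(x,z_1)$, whose absolute value is at most $\Gamma\|z_j-z_1\|$. This yields
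\[
\Delta_n\le\Gamma\Big(\E_{\Pn}[h]+\E_\PP[h]+\sum_{j=1}^N|\Pn(C_j)-\PP(C_j)|\,\|z_j-z_1\|\Big).
\]
The strong law of large numbers, applied to $h$ and to the $N$ indicators of the cells, gives $\limsup_n\Delta_n\le2\Gamma\delta$ almost surely. Now let $\delta$ run through $1,\frac12,\frac13,\ldots$.

(b) By \eqref{eq:round} with $\Q=\PP$, the function $J$ is uniformly within $\Gamma\delta$ of a finite convex combination of lower semicontinuous functions. Such combinations, and their uniform limits, are lower semicontinuous.
\end{proof}

\subsubsection{Finite Sample Guarantees}\label{sec:finite}

The next statement is [FJ, Theorem 3.3] for $d\ne2$. Its radius is defined by the concentration inequality, which we quote as [FJ] do and make no claim to simplify. The restriction $d\ne2$ is not written in [FJ], but Example~\ref{ex:d2} shows that it is needed.

\begin{theorem}[Finite sample guarantee]\label{thm:fs}
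Suppose that Assumption~\ref{ass} and the hypotheses of Theorem~\ref{thm:FG} hold. Let $\alpha\ge0$ be such that, almost surely, $\gamma_x\le R(x)+\alpha$ for all $x\in\X$. Let $\widehat J$ and $\widehat x$ be the value and a minimizer of \eqref{eq:reg} with $\varepsilon=\varepsilon_n(\beta)$. Then $J(\widehat x)\le\widehat J+\varepsilon\alpha$ with probability greater than $1-\beta$.
\end{theorem}

\begin{proof}
Any coupling $(U,V)$ of $\Pn$ and $\PP$ satisfies $J(x)-J_n(x)\le\gamma_x\E\|V-U\|$. Hence $J(x)\le J_n(x)+\gamma_xW_1(\Pn,\PP)$ for all $x$. With probability greater than $1-\beta$ we have $W_1(\Pn,\PP)<\varepsilon$, and then $J(x)\le J_n(x)+\varepsilon(R(x)+\alpha)$ for all $x$. Take $x=\widehat x$.
\end{proof}

\subsubsection{Asymptotic Consistency}

The penalty is now allowed to change with $n$, as it does when scenarios are selected from the data.

\begin{theorem}[Asymptotic consistency]\label{thm:cons}
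Suppose that Assumption~\ref{ass} holds. Let $\varepsilon_n\ge0$ and $R_n\ge0$ satisfy
\begin{equation}\label{eq:van}
\varepsilon_nR_n(x)\to0\quad\text{almost surely, for each fixed }x\in\X.
\end{equation}
Let $\widehat J_n$ be the value of \eqref{eq:reg} with $\varepsilon=\varepsilon_n$ and $R=R_n$.
\begin{enumerate}
\item[(i)] Almost surely, $\widehat J_n\to J^*$.
\item[(ii)] Suppose also that $\X$ is closed and that $F(\cdot,\xi)$ is lower semicontinuous for every $\xi\in\Xi$. If $\widehat x_n$ are minimizers of these problems, then almost surely every accumulation point of $(\widehat x_n)$ solves \eqref{eq:SP}.
\end{enumerate}
Under the range hypothesis of Theorem~\ref{thm:eq}, the same conclusions hold for \eqref{eq:DD}, for every $p\in[1,\infty]$.
\end{theorem}

\begin{proof}
Choose a deterministic sequence $u_\ell\in\X$ with $J(u_\ell)\to J^*$. We work on the event of probability one on which $\Delta_n\to0$ and \eqref{eq:van} holds at every $u_\ell$. Since $R_n\ge0$,
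\[
J^*-\Delta_n\le\widehat J_n\le J(u_\ell)+\Delta_n+\varepsilon_nR_n(u_\ell).
\]
Letting $n\to\infty$ and then $\ell\to\infty$ proves (i).

For (ii), let $\widehat x_n\to x^*$ along a subsequence. Then $x^*\in\X$, and along that subsequence Lemma~\ref{lem}(b) gives
\[
J(x^*)\le\liminf J(\widehat x_n)\le\lim\,(\widehat J_n+\Delta_n)=J^*.
\]
The last assertion follows from Theorem~\ref{thm:eq}.
\end{proof}

To recover [FJ, Theorem 3.4], take $R_n=\widehat R_m$ and their radii $\varepsilon_n(\beta_n)$, which tend to zero by hypothesis. Condition \eqref{eq:van} then holds as soon as $\widehat R_m(x)$ is bounded in $n$ for each $x$. This is automatic for fixed scenarios. It is also automatic for any choice of scenarios in the interior of $\Xi$, where (sub)gradients have dual norm at most $\Gamma$. For other moving scenarios, [FJ] use this same boundedness in the last step of the proof of their Lemma 3.3, and Example~\ref{ex:move} shows that some such condition is necessary.

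The proof works in every dimension, including $d=2$. It does not use the following hypotheses of [FJ, Theorem 3.4]: the exponential moment, the summability of $(\beta_n)$, the inequality $\gamma_x\le\widehat R_m(x)+\alpha$, upper semicontinuity in $x$, or the growth bound $|F(x,\xi)|\le L(1+\|\xi\|)$.

\section{Applications}\label{sec:app}

We check the hypotheses in the two models of [FJ, Section 4], with the Euclidean norm and any $\varepsilon_n\to0$. In both, $F$ is continuous, $\X$ is closed and $\Xi$ is connected. In particular, each $F(x,\Xi)$ is an interval.

\subsection{Multi-Product Newsvendor Problem}

Here $\X$ is a box, $\Xi=\R^d_+$, and
\[
F(x,\xi)=(c-g)^\top x+b^\top\xi+(g-v-b)^\top\min\{x,\xi\},\qquad b\ge v-g>0.
\]
The slope in $\xi_i$ is either $g_i-v_i$ or $b_i$. Hence $F(x,\cdot)$ is unbounded above, and both $\Gamma$ and the penalty used in [FJ] are at most $\|b\|_2$. Theorems~\ref{thm:eq} and~\ref{thm:cons} therefore apply to every demand distribution with a finite mean. This includes the lognormal demands simulated in [FJ], which violate their exponential moment condition.

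\subsection{Mean-Risk Portfolio Optimization}

Here $x=(w,\tau)$, with $w$ in the simplex and $\tau\in\R$, and $\Xi=\R^d$. For a risk weight $\rho>0$ and a level $\eta\in(0,1)$,
\[
F(w,\tau,\xi)=-w^\top\xi+\rho\big(\tau+\eta^{-1}(-w^\top\xi-\tau)_+\big).
\]
This loss is unbounded above in $\xi$, and both $\Gamma$ and $\widehat R_m$ are at most $1+\rho/\eta$. Theorems~\ref{thm:eq} and~\ref{thm:cons} apply to independent, identically distributed returns with a finite mean. The growth bound in [FJ, Theorem 3.4(ii)] fails for this model, since $F(w,\tau,0)=\rho\tau$ for all $\tau\ge0$.

\appendix

\section{Two Conditions That Cannot Be Omitted}

None of the proofs above depends on this appendix. Both examples use the Euclidean norm.

\begin{example}[Moving scenarios]\label{ex:move}
Let $\X$ be a single point, $\Xi=[0,\infty)\times\{0\}$ and $F(x,\xi)=\xi_1(1+\xi_2)$. Let $\PP$ be any light-tailed law on $\Xi$. On $\Xi$ the loss is $1$-Lipschitz with range $[0,\infty)$, and its gradient at $(t,0)$ is $(1,t)$. Given positive $\varepsilon_n\to0$, use the single scenario $(1/\varepsilon_n,0)$ at stage $n$. Then [FJ, Assumptions 3.1--3.3] hold, but $\varepsilon_nR_n=(1+\varepsilon_n^2)^{1/2}\to1$, so $\widehat J_n\to J^*+1$. Thus \eqref{eq:van} cannot be dropped.
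\end{example}

\begin{example}[The finite sample guarantee in the plane]\label{ex:d2}
Let $\Xi=\R^2$, let $\PP$ be uniform on $S=[0,1]^2$, and let $\pi$ be the projection onto $S$. There are continuum many $1$-Lipschitz functions on $S$ with $\PP$-mean zero, so we may list them as $(f_x)_{x\in[0,1]}$. Put
\[
F(x,\xi)=f_x(\pi\xi)+\operatorname{dist}(\xi,S).
\]
This loss is $2$-Lipschitz in $\xi$, and its range is an interval that is unbounded above. The single scenario $(2,2)$ gives $\widehat R_1\equiv1$. So [FJ, Assumptions 3.1--3.3] hold with $\alpha=1$ and $a=2$, and their radius is $\varepsilon_n(\beta)=(\log(c_1/\beta)/(c_2n))^{1/2}$.

Here $J\equiv0$. Kantorovich--Rubinstein duality states that $W_1(\Pn,\PP)$ is the supremum of $\E_\PP[f]-\E_{\Pn}[f]$ over $1$-Lipschitz $f$ on $S$, and the supremum is attained by the Arzel\`a--Ascoli theorem. Hence $\min_xJ_n(x)=-W_1(\Pn,\PP)$. The guarantee would therefore say that $W_1(\Pn,\PP)\le2\varepsilon_n(\beta)$ with probability greater than $1-\beta$, for every $\beta\in(0,1)$. Integrating these quantile bounds gives
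\[
\E\big[W_1(\Pn,\PP)\big]\le2\int_0^1\varepsilon_n(\beta)\,d\beta=O(n^{-1/2}).
\]
This contradicts the optimal matching theorem, by which $\E[W_1(\Pn,\PP)]\ge c\sqrt{(\log n)/n}$ for some $c>0$ and all large $n$ \citep{AKT,BL}.
\end{example}

\end{document}
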